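# Repeated Smoothing for Linearly Constrained Convex Optimization with Inexact Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex function over a bounded convex subset of a Hilbert space under a constraint $\mathcal Au\in T$. We assume that the Lagrangian has a saddle point and that projection onto $T$ is available. The double smoothing technique of Devolder, Glineur, and Nesterov reaches accuracy $\epsilon$ after $O(\frac1\epsilon\ln\frac1\epsilon)$ exact solutions of a regularized subproblem. If the subproblems are solved only to accuracy $\delta$ in function value, the dimension-free bounds known to us require $\delta=O(\epsilon^2)$ in order to give $O(\frac1\epsilon)$ subproblems. We show that $O(\frac1\epsilon)$ subproblems suffice with $\delta$ of order $\epsilon/\ln\ln\frac1\epsilon$, provided that the center and the weight of the regularizer may vary. For deterministic methods in high dimension, this tolerance is optimal up to a constant factor. More generally, for such methods and for $\epsilon/\delta\ge144$, the worst-case number of subproblems has order $(1/\epsilon)^{1+e^{-\Theta(\epsilon/\delta)}}$. In the same setting, the subproblems of the double smoothing technique, whose center is fixed, do require $\delta=O(\epsilon^2)$.

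**Key words.** convex optimization, smoothing technique, inexact oracle, Hilbert space, complexity theory, optimal control

**AMS subject classifications.** 90C06, 90C25, 90C60

## 1. Introduction

Many large-scale problems have the form

$$P^*=\min\{J(u):\ u\in S,\ \mathcal Au\in T\},\tag{1.1}$$

and would be easy without the linear constraint. Dualizing this constraint and adding a quadratic regularizer replaces (1.1) by a sequence of subproblems

$$\min_{u\in S}\Big\{J(u)+\langle p,u\rangle+\frac\mu2\|u-c\|^2\Big\}.\tag{1.2}$$

Devolder, Glineur, and Nesterov [4] take $p=\mathcal A^*z$, $c=0$, and one value of $\mu$ proportional to the target accuracy $\epsilon$. They prove that $O(\frac1\epsilon\ln\frac1\epsilon)$ subproblems produce a nearly optimal and nearly feasible point. The logarithm can be removed [3, 15], and the order $\frac1\epsilon$ is optimal in high dimension [16, 20]. These results assume that (1.2) is solved exactly.

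*Example* 1. Let $J(u)=\int_0^1F(t,u(t))\,dt$, and let $S$ consist of the functions in $L^2$ with $u(t)\in S(t)$. For any $p$, $c$, and $\mu$, problem (1.2) splits into the finite-dimensional problems

$$\min_{v\in S(t)}\Big\{F(t,v)+\langle p(t),v\rangle+\frac\mu2\|v-c(t)\|^2\Big\}.\tag{1.3}$$

Outside special cases, these are passed to a numerical routine. The routine returns an admissible $u$ whose value in (1.2) exceeds the minimum by at most some $\delta$, and its cost grows as $\delta$ decreases.

How large can $\delta$ be? Existing dimension-free analyses need $O(\frac1\epsilon+\frac{\delta}{\epsilon^3})$ subproblems, for $\delta$ below a constant multiple of $\epsilon$. They offer a choice between $\frac1\epsilon$ subproblems of accuracy $\epsilon^2$ and $\frac1{\epsilon^2}$ subproblems of accuracy $\epsilon$.

We show that this tradeoff almost disappears if $c$ and $\mu$ may vary. For problems with bounded $S$ and a saddle point, $O(\frac1\epsilon)$ subproblems of accuracy proportional to $\epsilon/\ln\ln\frac1\epsilon$ are enough. Our method applies the two regularizations of [4] locally, on a sequence of scales, and it visits the finer smoothing parameters more and more rarely. We also prove that no deterministic dimension-free method can remove the factor $\ln\ln\frac1\epsilon$.

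Unlike the scheme of [4], our method moves the center $c$, stores a few vectors of the primal space, and returns an average. Example 1 shows that moving the center preserves separability. We prove that it cannot be avoided if the subproblems have the form used in [4].

Section 2 recalls how errors affect the standard methods. Section 3 defines the problem class and states the results. Section 4 introduces the smoothing technique, and section 5 presents and analyzes the method. Section 6 proves the lower bounds. Section 7 discusses implementation and optimal control, and section 8 compares our results with the literature.

## 2. First-order methods with inexact subproblems

There are two standard ways of using (1.2). We suppress the problem constants in this section.

The first is dual smoothing [14]. With $c=0$ and $\mu$ of order $\epsilon$, the smoothed dual function has a gradient with Lipschitz constant $L$ of order $\frac1\epsilon$. A $\delta$-accurate solution of (1.2) provides an inexact first-order oracle for it, in the sense of [6]. After $k$ steps the fast gradient method has error $O(L/k^2+k\delta)$, and the gradient method has error $O(L/k+\delta)$. Intermediate methods [5] interpolate between the two and lead to the count $O(\frac1\epsilon+\frac\delta{\epsilon^3})$.

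The second is a primal-dual proximal method [3], in which $c$ moves. Rasch and Chambolle [17] analyze it with inexact subproblems. For errors in function value and a bounded domain, the accuracy after $k$ steps is

$$O\Big(\frac\mu k+\frac1{\mu k}+\sqrt{\mu\delta}+\delta\Big).$$

Optimizing $\mu$ gives the same count.

The square root has a simple cause. Suppose that $J$ is linear with a gradient of norm $\sqrt{2\mu\delta}$, that $p=0$, and that $c\in S$. Then $c$ itself is a $\delta$-accurate solution of (1.2), so the slope of $J$ goes unnoticed. A smaller $\mu$ reveals the slope but forces shorter dual steps. We will therefore use several values of $\mu$ in the same run.

## 3. Problem formulation and main results

Let $U$ be a Hilbert space and $V$ a finite-dimensional Euclidean space, each identified with its dual. We assume the following:

- $S\subset U$ is closed and convex, and $\|u\|\le R$ on $S$.
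- $J$ is a closed convex function, finite on $S$.
- $\mathcal A:U\to V$ is linear, with $\|\mathcal A\|\le a$.
- $T\subset V$ is bounded, closed, and convex, with support function $\sigma_T$.
- The Lagrangian $\mathcal L(u,z)=J(u)+\langle\mathcal Au,z\rangle-\sigma_T(z)$ has a saddle point $(u^*,z^*)$ on $S\times V$ with $\|z^*\|\le D$.

The constants $a$, $R$, and $D$ are positive. Since $S$ is weakly compact, the minimax theorem shows that the last assumption holds whenever the dual problem has a solution of norm at most $D$. This is the assumption of [4, section 7].

We can apply $\mathcal A$ and $\mathcal A^*$ and project onto $T$ exactly. Access to $J$ and $S$ is through a *$\delta$-oracle*. Given $p,c\in U$ and $\mu>0$, it returns a point $\mathcal O(p,c,\mu)\in S$ whose value in (1.2) is within $\delta$ of the minimum. Nothing else is assumed about this point.

A point $u\in S$ is an *$\epsilon$-solution* if

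$$|J(u)-P^*|\le\epsilon,\qquad \operatorname{dist}(\mathcal Au,T)\le\frac\epsilon D.$$

Up to constant factors, this is the guarantee (7.13)–(7.14) of [4]. Our bounds depend on two ratios,

$$\Gamma=\frac{aRD}\epsilon,\qquad H=\frac\epsilon\delta,$$

with $H=\infty$ when $\delta=0$. We assume throughout that $\Gamma\ge8$. In this notation, the bound of section 2 is $O(\Gamma+\Gamma^2/H)$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, if $H\ge144$, a deterministic method finds an $\epsilon$-solution with at most*

$$C\,\Gamma^{\,1+2e^{-H/16}}$$

*oracle calls. It uses $O(\Gamma)$ applications of $\mathcal A$ and $\mathcal A^*$ and $O(\Gamma)$ projections onto $T$.*

For the lower bounds, a method knows $U,V,\mathcal A,T,a,R,D,\epsilon$, and $\delta$, and its computations are unrestricted. It learns about $J$ and $S$ only from the points returned by the oracle and the values of $J$ at those points. We call it *correct* if it finds an $\epsilon$-solution of every problem with these constants, in every dimension and for every $\delta$-oracle.

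**Theorem 3.2.** *Let $1\le H<\infty$. Every correct deterministic method makes, in the worst case, at least*

$$\frac1{48}\,\Gamma^{\,1+e^{-8H}}$$

*oracle calls.*

Substituting for $H$ in the two theorems locates the largest admissible tolerance.

**Corollary 3.3.** *If $H\ge\max\{144,\,16\ln\ln\Gamma\}$, then $O(\Gamma)$ oracle calls suffice. If $1\le H\le\frac1{16}\ln\ln\Gamma$, then every correct deterministic method needs at least $\frac1{48}\Gamma e^{\sqrt{\ln\Gamma}}$ calls in the worst case.*

In the second regime, even the count $O(\Gamma\ln\Gamma)$ is out of reach. The last result explains why we must leave the purely dual framework of [4].

**Theorem 3.4.** *Let $1\le H\le\Gamma^2/96$. Suppose that a correct deterministic method only makes calls of the form $\mathcal O(\mathcal A^*z,0,\mu)$, with arbitrary $z\in V$ and $\mu>0$. Then it makes at least $\Gamma^2/(96H)$ calls in the worst case.*

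The hard problems in Theorems 3.2 and 3.4 are finite-dimensional, but $\dim V$ grows with $\Gamma$.

## 4. Repeated smoothing technique

An exact solution of (1.2) gives an affine lower bound on $J$. An inexact solution gives only a concave quadratic one. We say that $(\ell,c,\nu)$ is a *minorant*, with center $c$ and curvature $\nu>0$, if $\ell$ is a continuous affine function and

$$J(u)\ge\ell(u)-\frac\nu2\|u-c\|^2\qquad\forall u\in S.$$

We first obtain a minorant from one oracle call, and then show how to reduce its curvature.

### 4.1. First smoothing

**Lemma 4.1.** *Let $v=\mathcal O(p,c,\mu)$, $g=\mu(c-v)-p$, and $\ell(u)=J(v)+\langle g,u-v\rangle-32\delta$. Then $(\ell,v,\mu/32)$ is a minorant.*

*Proof.* Let $\Psi$ be the objective of (1.2), and let $\lambda=1/32$. For $u\in S$, strong convexity gives

$$\Psi(v)-\delta\le\Psi\big((1-\lambda)v+\lambda u\big)\le(1-\lambda)\Psi(v)+\lambda\Psi(u)-\frac\mu2\lambda(1-\lambda)\|u-v\|^2.$$

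Hence $\Psi(u)-\Psi(v)\ge\frac\mu2(1-\lambda)\|u-v\|^2-\delta/\lambda$. The claim follows from the identity

$$\Psi(u)-\Psi(v)=J(u)-J(v)-\langle g,u-v\rangle+\frac\mu2\|u-v\|^2.\qquad\blacksquare$$

### 4.2. Further smoothings

Let $(\ell,c,\nu)$ be a minorant and let $g=\nabla\ell$. We look for a correction $d$ of the slope that allows a smaller curvature $\nu'$. The natural problem is

$$\max_{d\in U}\Big\{\min_{u\in S}\Big[J(u)-\langle g+d,u-c\rangle+\frac{\nu'}2\|u-c\|^2\Big]-\frac{\|d\|^2}{4\nu}\Big\}.$$

This is a doubly smoothed dual of the constraint $u=c$. We apply a plain proximal gradient method to it, since that method does not accumulate errors.

**Procedure** $\operatorname{Flatten}(g,c,\nu,q)$. Set $\nu'=2\nu/q$ and $d_1=0$. For $i=1,\dots,q$, compute

$$v_i=\mathcal O(-g-d_i,\,c,\,\nu'),\qquad d_{i+1}=\frac q{q+1}\big(d_i-\nu'(v_i-c)\big).$$

Return $d=\frac1q\sum_{i=1}^qd_i$.

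**Lemma 4.2.** *Let $(\ell,c,\nu)$ be a minorant, let $d=\operatorname{Flatten}(\nabla\ell,c,\nu,q)$, and put*

$$\ell'(u)=\ell(u)+\langle d,u-c\rangle+\frac{\|d\|^2}{4\nu}-\delta.$$

*Then $(\ell',c,2\nu/q)$ is a minorant.*

*Proof.* Put $f=J-\ell$, $x_i=v_i-c$, and $\bar x=\frac1q\sum_{i=1}^qx_i$. By the definition of the oracle, every $u\in S$ satisfies

$$f(u)-\langle d_i,u-c\rangle+\frac{\nu'}2\|u-c\|^2\ge f(v_i)-\langle d_i,x_i\rangle+\frac{\nu'}2\|x_i\|^2-\delta.\tag{4.1}$$

Convexity and the given minorant yield

$$\frac1q\sum_{i=1}^qf(v_i)\ge f(c+\bar x)\ge-\frac\nu2\|\bar x\|^2.\tag{4.2}$$

Let $\varphi_i(y)=\langle y,x_i\rangle+\frac1{4\nu}\|y\|^2$. The point $d_{i+1}$ minimizes $\varphi_i(y)+\frac1{2\nu'}\|y-d_i\|^2$. Thus, for all $y\in U$,

$$\varphi_i(d_{i+1})+\frac{\|d_{i+1}-d_i\|^2}{2\nu'}\le\varphi_i(y)+\frac{\|y-d_i\|^2-\|y-d_{i+1}\|^2}{2\nu'}.$$

By Young's inequality, the left side is at least $\langle d_i,x_i\rangle-\frac{\nu'}2\|x_i\|^2+\frac1{4\nu}\|d_{i+1}\|^2$. Since $d_1=0$, we have $\sum_{i=1}^q\|d_{i+1}\|^2\ge q\|d\|^2$. Averaging over $i$ and using $q\nu'=2\nu$, we obtain

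$$\frac1q\sum_{i=1}^q\Big[\langle d_i,x_i\rangle-\frac{\nu'}2\|x_i\|^2\Big]+\frac{\|d\|^2}{4\nu}\le\langle y,\bar x\rangle+\frac{\|y\|^2}{2\nu}.$$

For $y=-\nu\bar x$, the right side equals $-\frac\nu2\|\bar x\|^2$. Together with (4.2), this shows that the average of the right sides of (4.1) is at least $\frac1{4\nu}\|d\|^2-\delta$. Averaging (4.1) proves the lemma. ∎

Two features of the lemma are used below. The loss is $\delta$ regardless of $q$, so one application can reduce the curvature by a large factor. Also, a large correction raises the minorant by $\|d\|^2/(4\nu)$. This gain will pay for applying the correction late.

## 5. Solving the primal-dual problem

Flattening every minorant completely would multiply the number of oracle calls. Instead, we average the minorants over blocks of iterations and flatten each average once.

### 5.1. The method

Fix $\mu>0$ and $\beta\ge2$. Put $\tau=\mu/(4a^2)$, $\nu_0=\mu/32$, and $n_0=n_1=1$. For $j\ge1$, define

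$$b_j=\lceil\beta n_j^{1/3}\rceil,\qquad n_{j+1}=b_jn_j,\qquad q_j=4b_j^2,\qquad\nu_j=\frac{2\nu_{j-1}}{q_j}.$$

Then $\nu_{j-1}n_j^2=2^{1-j}\nu_0$, so

$$\sum_{j\ge1}\nu_{j-1}n_j^2=2\nu_0,\qquad\sum_{j\ge1}\nu_jn_{j+1}^2=\nu_0.\tag{5.1}$$

The *blocks of level $j$* are the sets $\{(i-1)n_j+1,\dots,in_j\}$, $i\ge1$. A block of level $j\ge1$ is a union of blocks of level $j-1$, called its children. Blocks of levels $0$ and $1$ are regarded as distinct, although both are singletons.

**Algorithm.** Set $w_1=0\in U$ and $z_0=0\in V$.

*Iteration* ($k\ge1$):

1. Compute $u_k=\mathcal O(\mathcal A^*z_{k-1},w_k,\mu)$ and $g_k=\mu(w_k-u_k)-\mathcal A^*z_{k-1}$. The slope of the level-$0$ block $\{k\}$ is $g_k$.
2. Compute
$$z_k=\arg\max_{z\in V}\Big\{\langle\mathcal Au_k,z\rangle-\sigma_T(z)-\frac1{2\tau}\|z-z_{k-1}\|^2\Big\}.$$
3. Process the blocks $B$ of levels $j\ge1$ that end at $k$, in increasing order of $j$. Let $c_B$ be the mean of the points $u_i$, $i\in B$, and let $\bar g_B$ be the mean of the slopes of the children of $B$. Compute
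$$d_B=\operatorname{Flatten}(\bar g_B,c_B,\nu_{j-1},q_j),$$
and give $B$ the slope $\bar g_B+d_B$.
4. Let $\Delta_k=\sum|B|\,d_B$, summed over the blocks processed in step 3. Set
$$w_{k+1}=u_k-\frac1\mu\big(\mathcal A^*(z_k-z_{k-1})+\Delta_k\big).$$

Step 2 costs one projection: $z_k=y-\tau\operatorname{proj}_T(y/\tau)$ with $y=z_{k-1}+\tau\mathcal Au_k$. Without the corrections $\Delta_k$, the scheme is a form of the Chambolle–Pock method [3].

### 5.2. Convergence of the primal-dual gap

Let $\bar u_N$ and $\bar z_N$ be the means of $u_1,\dots,u_N$ and $z_1,\dots,z_N$.

**Theorem 5.1.** *For every $N\ge1$, the first $N$ iterations make at most $44\beta^2N$ oracle calls. For all $u\in S$ and $z\in V$,*

$$\mathcal L(\bar u_N,z)-\mathcal L(u,\bar z_N)\le\frac1N\Big(\mu R^2+\frac{2a^2\|z\|^2}\mu\Big)+(32+h)\,\delta,\tag{5.2}$$

*where $h=\#\{j\ge1:n_j\le N\}$ satisfies*

$$h\le1+4\ln\Big(1+\frac{\ln N}{\ln\beta}\Big).\tag{5.3}$$

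*Proof.* We begin with the counts. We have $2\le b_j\le\frac32\beta n_j^{1/3}$, and hence $n_j\ge2^{j-1}$. The number of calls is at most

$$N+N\sum_{j\ge1}\frac{q_j}{n_j}\le N+9\beta^2N\sum_{j\ge1}2^{-(j-1)/3}\le44\beta^2N.$$

Since $\beta^3n_{j+1}\ge(\beta^3n_j)^{4/3}$, we also have $(4/3)^{h-1}\ln\beta^3\le\ln(\beta^3N)$. This gives (5.3).

*Minorants of the blocks.* For a block $B$ of level $j\ge1$, write $\nu_B=\nu_{j-1}$, and let $\rho_B$ be the diameter of $\{u_i:i\in B\}$. For a level-$0$ block $B=\{k\}$, put $c_B=u_k$ and

$$\ell_B(u)=J(u_k)+\langle g_k,u-u_k\rangle-32\delta.$$

For higher levels, let $\bar\ell_B$ be the mean of the functions $\ell_{B'}$ over the children $B'$ of $B$, and put

$$\ell_B(u)=\bar\ell_B(u)+\langle d_B,u-c_B\rangle+\frac{\|d_B\|^2}{4\nu_B}-\frac{\nu_B}2\rho_B^2-\delta.\tag{5.4}$$

By induction, $\nabla\ell_B$ is the slope assigned to $B$ by the algorithm.

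We claim that $(\ell_B,c_B,\nu_j)$ is a minorant for every block $B$ of level $j$. At level $0$ this is Lemma 4.1. At higher levels, $c_B$ is the mean of the centers $c_{B'}$, so the mean of $\|u-c_{B'}\|^2$ is at most $\|u-c_B\|^2+\rho_B^2$. Averaging the minorants of the children shows that $(\bar\ell_B-\frac{\nu_B}2\rho_B^2,\,c_B,\,\nu_B)$ is a minorant. Lemma 4.2 then proves the claim.

*Summing the minorants.* From now on, $\sum_B$ runs over all blocks of level at least $1$ contained in $\{1,\dots,N\}$, and $\sum_k$ runs over $1\le k\le N$. Call such a block maximal if its parent is not contained in $\{1,\dots,N\}$.

The maximal blocks partition $\{1,\dots,N\}$. Those of level $j$ have a common parent, so their total size is less than $n_{j+1}$. Moreover, $\|u-c_B\|\le2R$. By (5.1),

$$NJ(u)\ge\sum_{B\ \mathrm{maximal}}|B|\,\ell_B(u)-2R^2\sum_{j\ge1}\nu_jn_{j+1}\ge\sum_{B\ \mathrm{maximal}}|B|\,\ell_B(u)-2\nu_0R^2.$$

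Unfolding (5.4) gives

$$\sum_k[J(u_k)-J(u)]\le\sum_k\langle g_k,u_k-u\rangle+\sum_B|B|\Big[\langle d_B,c_B-u\rangle-\frac{\|d_B\|^2}{4\nu_B}+\frac{\nu_B}2\rho_B^2\Big]+\eta,\tag{5.5}$$

where $\eta=(32+h)N\delta+2\nu_0R^2$.

*The cost of the delay.* Define

$$X=\sum_k\|w_k-u_k\|^2,\qquad Y=\sum_k\|w_{k+1}-u_k\|^2,$$

$$Z=\sum_k\|z_k-z_{k-1}\|^2,\qquad E=\sum_B\frac{|B|\,\|d_B\|^2}{\nu_B}.$$

If $B$ ends at $k$, then $\|c_B-u_k\|\le\rho_B$, and so

$$\langle d_B,c_B-u\rangle\le\langle d_B,u_k-u\rangle+\frac{\|d_B\|^2}{8\nu_B}+2\nu_B\rho_B^2.$$

The Cauchy–Schwarz inequality gives $\rho_B^2\le|B|\sum_{i,\,i+1\in B}\|u_{i+1}-u_i\|^2$. Blocks of the same level are disjoint, so (5.1) implies

$$\sum_B|B|\,\nu_B\rho_B^2\le2\nu_0\sum_{k<N}\|u_{k+1}-u_k\|^2\le4\nu_0(X+Y).$$

Since $10\nu_0\le\mu/2$, inequality (5.5) becomes

$$\sum_k[J(u_k)-J(u)]\le\sum_k\langle g_k+\Delta_k,u_k-u\rangle+\frac\mu2(X+Y)-\frac E8+\eta.\tag{5.6}$$

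*The primal and dual steps.* Steps 1 and 4 give $g_k+\Delta_k+\mathcal A^*z_k=\mu(w_k-w_{k+1})$. We have the identity

$$2\langle w_k-w_{k+1},u_k-u\rangle=\|w_k-u\|^2-\|w_{k+1}-u\|^2-\|w_k-u_k\|^2+\|w_{k+1}-u_k\|^2.$$

Summing it over $k$, we get

$$\sum_k\langle g_k+\Delta_k+\mathcal A^*z_k,\,u_k-u\rangle\le\frac\mu2(R^2-X+Y).\tag{5.7}$$

In the same way, the optimality condition of step 2 gives

$$\sum_k\big[\langle\mathcal Au_k,z-z_k\rangle-\sigma_T(z)+\sigma_T(z_k)\big]\le\frac{\|z\|^2-Z}{2\tau}.\tag{5.8}$$

Adding (5.6), (5.7), and (5.8), we obtain

$$\sum_k[\mathcal L(u_k,z)-\mathcal L(u,z_k)]\le\frac\mu2R^2+\frac{\|z\|^2}{2\tau}+\eta+\Big(\mu Y-\frac Z{2\tau}-\frac E8\Big).$$

At most one block of each level ends at $k$. By the Cauchy–Schwarz inequality and (5.1),

$$\|\Delta_k\|^2\le\Big(\sum_{j\ge1}n_j\nu_{j-1}\Big)\sum_{B\text{ ending at }k}\frac{|B|\,\|d_B\|^2}{\nu_B},\qquad\text{so}\qquad\sum_k\|\Delta_k\|^2\le2\nu_0E.$$

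Step 4 therefore yields

$$\mu Y\le\frac2\mu\big(a^2Z+2\nu_0E\big)=\frac Z{2\tau}+\frac E8.$$

The last parenthesis in the previous sum is thus nonpositive. Since $\frac\mu2+2\nu_0\le\mu$ and $\mathcal L$ is convex-concave, (5.2) follows. ∎

### 5.3. Constructing an approximate primal solution

*Proof of Theorem* 3.1. Choose

$$\mu=\frac{3aD}R,\qquad N=\lceil12\Gamma\rceil,\qquad\theta=e^{-H/16},\qquad\beta=\max\{2,N^\theta\}.$$

If $\delta>0$, then (5.3) gives $h\le1+4\ln(1+e^{H/16})\le4+H/4$. As $H\ge144$, we have $(32+h)\delta\le\epsilon/2$. This inequality is trivial if $\delta=0$.

Take $u=u^*$ in (5.2) and maximize over $\|z\|\le2D$. Since $\mathcal L(u^*,\bar z_N)\le P^*$, we get

$$J(\bar u_N)-P^*+2D\operatorname{dist}(\mathcal A\bar u_N,T)\le\frac{6aRD}N+\frac\epsilon2\le\epsilon.$$

On the other hand,

$$P^*\le\mathcal L(\bar u_N,z^*)\le J(\bar u_N)+D\operatorname{dist}(\mathcal A\bar u_N,T).$$

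These two inequalities show that $\bar u_N\in S$ is an $\epsilon$-solution. The number of calls is at most $176N^{1+2\theta}=O(\Gamma^{1+2\theta})$. The operators $\mathcal A$, $\mathcal A^*$ and the projection onto $T$ are each needed once per iteration. ∎

## 6. Lower complexity bounds

We use resisting oracles in the sense of [13]. Replacing $(\mathcal A,T,D)$ by $(\mathcal A/a,T/a,aD)$, we may assume $a=1$. Then $\epsilon/D=R/\Gamma$. Up to a constant, the objective of (1.2) is

$$\Psi(u)=J(u)+\langle\tilde p,u\rangle+\frac\mu2\|u\|^2,\qquad\tilde p=p-\mu c.$$

Consider a deterministic method making at most $M$ calls. We may assume that it makes exactly $M$.

Each instance is built from unit vectors chosen during the run, $K>M$ of them in each of several prescribed subspaces of dimension $2K$. A vector is *fresh* if it is orthogonal to all previously chosen vectors and to all $\tilde p$ submitted so far. Vectors still unchosen when the method stops are taken fresh and also orthogonal to its output. The dimension $2K$ always permits these choices.

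Every answer, and its value under $J$, will depend only on vectors already chosen. It will also be valid for the completed instance. In each instance a feasible point minimizes $J$ over $S$, so there is a saddle point with $z^*=0$.

### 6.1. Exact subproblems

We first record a version of the known bound for exact oracles; compare [16, 20].

**Lemma 6.1.** *Every correct deterministic method needs at least $\Gamma/4$ calls in the worst case, even if the oracle is exact.*

*Proof.* Let $K=M+2$, let $U=V\oplus V'$, and let $\mathcal A$ be the projection onto $V$. Given orthonormal vectors $\xi_t\in V$ and $\zeta_t\in V'$, $1\le t\le K$, put

$$e_t=\xi_t-\xi_{t+1}+\zeta_t+\zeta_{t+1}\quad(t<K),\qquad e_K=\xi_K+\zeta_K.$$

The vectors $e_t$ are mutually orthogonal and have norm at most $2$. Let $\alpha=R/(2\sqrt K)$, and define

$$J=0,\qquad S=\Big\{\sum_t\lambda_te_t:\ 0\le\lambda_t\le\alpha\Big\},\qquad T=\{\alpha\xi_1\}.$$

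The point with all $\lambda_t=\alpha$ is feasible.

Fix $\xi_1$ and $\zeta_1$ in advance, and choose fresh $\xi_{k+1}$ and $\zeta_{k+1}$ at call $k$. Then $\tilde p\perp e_t$ for $t>k$. The exact minimizer of $\Psi$ thus has $\lambda_t=0$ for $t>k$, and it depends only on chosen vectors.

If the output $\hat u$ lies in $S$, it has $\lambda_K=0$. The coordinates of $\mathcal A\hat u-\alpha\xi_1$ along $\xi_1,\dots,\xi_K$ then sum to $-\alpha$, so its norm is at least $\alpha/\sqrt K=R/(2K)$. Correctness requires $K\ge\Gamma/2$, and hence $M\ge\Gamma/2-2\ge\Gamma/4$. ∎

### 6.2. Inexact subproblems

The next instance is a product of components. Each component has a gain of order $\delta$ that the oracle withholds. Withholding it causes an error of order $\delta$ only when $\mu$ lies in a certain interval, and these intervals are disjoint. The oracle can therefore use the same tolerance for all components.

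*Proof of Theorem* 3.2. Let $L=\lfloor10H\rfloor+1$ and $\omega=\Gamma^{2^{-L}}$. Since $L\le11H$, we have $\omega\ge\Gamma^{e^{-8H}}$. It suffices to prove the lower bound $\omega\Gamma/48$. If $\omega<2$, this follows from Lemma 6.1. Assume $\omega\ge2$, and consider a method making $M=\lfloor\omega\Gamma/48\rfloor$ calls.

*The instance.* Put $K=16M$. As $\Gamma\ge2^{2^L}$, we have $\Gamma/4\le K\le\omega\Gamma/3$. Define

$$\gamma=\frac\delta5,\qquad\rho=\frac R{\sqrt{2L}},\qquad r_j=\frac{\rho\,\omega^{2^{j-1}}}{2\sqrt K}\quad(1\le j\le L).$$

Then $r_1\le\dots\le r_L=\rho\sqrt\Gamma/(2\sqrt K)\le\rho$.

Let $U=\bigoplus_{j=1}^L(V_j\oplus V_j')$ and $V=\bigoplus_{j=1}^LV_j$. The operator $\mathcal A$ multiplies $V_j$ by $r_1/r_j$ and vanishes on $V_j'$, so $\|\mathcal A\|=1$. Let $T$ be the ball of $V$ with center $0$ and radius

$$r_1\sqrt{L/K}=\frac{\omega R}{2\sqrt2K}\ge\frac R\Gamma.\tag{6.1}$$

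In component $j$, take orthonormal vectors $\xi_t\in V_j$ and $\zeta_t\in V_j'$, $1\le t\le K$; we omit their index $j$. Put

$$\pi_t=\frac\rho{\sqrt K}\sum_{s\le t}\zeta_s,\qquad S_j=\operatorname{conv}\{\pi_t,\ \pi_t+r_j\xi_t:\ 1\le t\le K\}.$$

For $u\in S_j$, the weight of the vertex $\pi_t+r_j\xi_t$ is $\lambda_t=\langle u,\xi_t\rangle/r_j$. Define $J_j(u)=-\gamma\sum_t\lambda_t$. Finally, let $S=\prod_jS_j$, and let $J$ be the sum of the functions $J_j$.

Points of $S$ have squared norm at most $2L\rho^2=R^2$, and $J\ge-\gamma L$ on $S$. The point with $\lambda_t=1/K$ for all $t$, in all components, is feasible. Hence $P^*=-\gamma L$.

*The oracle.* At call $k$, choose fresh $\xi_k$ and $\zeta_k$ in every component. In component $j$, return the exact minimizer of the $j$th summand $\Psi_j$ of $\Psi$ over

$$S_j^k=\operatorname{conv}\{\pi_t,\ \pi_t+r_j\xi_t:\ t\le k\}.$$

Let $\varepsilon_j=\min_{S_j^k}\Psi_j-\min_{S_j}\Psi_j$. We claim that

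$$\varepsilon_j\le\gamma\min\Big\{1,\ \frac\mu{\mu_j^-},\ \frac{\mu_j^+}\mu\Big\},\qquad\text{where}\quad\mu_j^-=\frac\gamma{r_j^2},\quad\mu_j^+=\frac{\gamma\sqrt K}{\rho\,r_j}.\tag{6.2}$$

Let $u$ minimize $\Psi_j$ over $S_j$. Put $\Lambda_s=\sum_{t\ge s}\lambda_t$ and $\Lambda=\Lambda_{k+1}\le1$. Let $u'\in S_j^k$ be obtained from $u$ by moving the weights of all vertices with $t>k$ to $\pi_k$. The difference $v=u-u'$ lies in the span of the $\xi_t,\zeta_t$ with $t>k$, so it is orthogonal to $u'$ and to $\tilde p$. Therefore

$$\Psi_j(u')-\Psi_j(u)=\gamma\Lambda-\frac\mu2\|v\|^2.\tag{6.3}$$

In particular, $\varepsilon_j\le\gamma$. Since $\Lambda_s^2-\Lambda_{s+1}^2\le2\lambda_s\Lambda_s$, we also have

$$\|v\|^2\ge\sum_{s>k}\Big(r_j^2\lambda_s^2+\frac{\rho^2}K\Lambda_s^2\Big)\ge\frac{\rho\,r_j}{\sqrt K}\sum_{s>k}2\lambda_s\Lambda_s\ge\frac{\rho\,r_j}{\sqrt K}\Lambda^2.$$

Inserting this in (6.3) and maximizing over $\Lambda$ gives $\varepsilon_j\le\gamma\mu_j^+/(2\mu)$.

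For the remaining bound, consider $u''=u'+\Lambda r_j\xi_k$. This point lies in $S_j^k$, because $u'$ has weight at least $\Lambda$ on $\pi_k$. We have $J_j(u'')=J_j(u)$, and $\langle\tilde p,u''\rangle=\langle\tilde p,u\rangle$ because $\xi_k\perp\tilde p$. Furthermore,

$$\|u''\|^2\le\|u'\|^2+r_j^2\le\|u\|^2+r_j^2.$$

Thus $\varepsilon_j\le\mu r_j^2/2$, and (6.2) is proved.

Our choice of the radii gives

$$\frac{\mu_j^+}{\mu_j^-}=\frac{\omega^{2^{j-1}}}2\ge1,\qquad\mu_{j+1}^+=\frac{\mu_j^-}2.$$

The intervals $[\mu_j^-,\mu_j^+]$ are therefore disjoint, and both endpoints decrease at least by a factor of $2$ from one interval to the next. At most one interval contains $\mu$. By (6.2), the intervals above $\mu$ contribute at most $2\gamma$ to $\sum_j\varepsilon_j$, and so do the intervals below $\mu$. Hence $\sum_j\varepsilon_j\le5\gamma=\delta$, and the answer is valid.

*The output.* Suppose that the output $\hat u$ is an $\epsilon$-solution. Let $\lambda$ collect its weights $\lambda_t$ over all components. Those with $t>M$ vanish, so $\lambda$ has at most $LM$ nonzero entries. By (6.1),

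$$r_1\|\lambda\|_2=\|\mathcal A\hat u\|\le2r_1\sqrt{L/K}.$$

Thus $\|\lambda\|_1\le2L\sqrt{M/K}=L/2$, and

$$J(\hat u)-P^*\ge\frac{\gamma L}2=\frac{\delta L}{10}>\epsilon.$$

This is a contradiction, so more than $M$ calls are needed. ∎

### 6.3. Subproblems with a fixed center

*Proof of Theorem* 3.4. Consider a method making $M=\lfloor\Gamma^2/(96H)\rfloor$ calls. Put

$$K=16M,\qquad\gamma=3\epsilon,\qquad\rho=\frac R{\sqrt2},\qquad r=\rho\sqrt{\delta/\gamma}\le\rho.$$

Let $U=V\oplus\mathbb R$, and let $\mathcal A$ be the projection onto $V$. For orthonormal $\xi_1,\dots,\xi_K\in V$, let $S$ be the convex hull of $0$ and the points $(r\xi_t,\rho)$. Write $\lambda_t$ for the weights of these points, and define $J(u)=-\gamma\sum_t\lambda_t$. Let $T$ be the ball with center $0$ and radius $r/\sqrt K$, which is at least $R/\Gamma$. The weights $\lambda_t=1/K$ show that $P^*=-\gamma$.

At call $k$, choose a fresh $\xi_k$, and return the exact minimizer of $\Psi$ over the convex hull of $0$ and the first $k$ points. To check this answer, let $u$ minimize $\Psi$ over $S$, and let $\Lambda=\sum_{t\ge k}\lambda_t$. Since $\tilde p=(z,0)$, the linear term vanishes at all vertices with $t\ge k$.

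Moving the weight $\Lambda$ to the origin raises $J$ by $\gamma\Lambda$ and lowers $\|u\|^2$ by at least $\rho^2\Lambda^2$. The optimality of $u$ gives $\frac\mu2\rho^2\Lambda^2\le\gamma$. Moving the same weight to vertex $k$ raises $\Psi$ by at most

$$\frac\mu2r^2\Lambda^2\le\frac{\gamma r^2}{\rho^2}=\delta.$$

The answer is therefore valid.

An output that is an $\epsilon$-solution has at most $M$ nonzero weights and satisfies $\|\lambda\|_2\le2/\sqrt K$. Then $\sum_t\lambda_t\le\frac12$ and $J(\hat u)-P^*\ge\gamma/2>\epsilon$, a contradiction. ∎

## 7. Practical implementation and optimal control

The algorithm of section 5.1 never evaluates $J$. It keeps two running sums per level, so with $\beta=2$ it stores $O(1+\ln\ln(N+2))$ vectors of $U$. With $\beta=2$ and any $\mu>0$, it needs no knowledge of $R$, $D$, $\epsilon$, $\delta$, or $N$. The bound (5.2) then holds at every iteration, and the choice of $\mu$ affects only the coefficient of $1/N$.

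*Remark* 1. The errors of different calls need not be equal. The proof of Theorem 5.1 gives (5.2) with $(32+h)\delta$ replaced by a linear combination of the actual errors. Its coefficients are nonnegative, do not depend on the oracle's answers, and sum to at most $32+h$. Thus the two estimates defining an $\epsilon$-solution hold in expectation for a randomized inner routine whose expected error is at most $\delta$ at each call.

*Remark* 2. Suppose that solving (1.2) to accuracy $\delta$ costs $\delta^{-s}$ operations for some $s>0$. Optimizing the bound of section 2 over $\delta$ gives a total subproblem cost of order $\epsilon^{-1-s-\min\{s,1\}}$. Corollary 3.3 gives $\epsilon^{-1-s}(\ln\ln\frac1\epsilon)^s$.

Consider now the optimal control problems of [4, section 9]. The objective and the control constraints are those of Example 1, the state satisfies $\dot x=A(t)x+B(t)u$, and $x(t_i)\in T_i$ is required at finitely many times. Applying $\mathcal A$ means integrating the state equation, and applying $\mathcal A^*$ means integrating the adjoint equation.

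Under the assumptions of section 3, our method performs $O(\Gamma)$ such integrations, since the calls inside $\operatorname{Flatten}$ need none. Every oracle call splits into the pointwise problems (1.3). Their computed solutions must form a measurable function, and only the integral of their errors has to be at most $\delta$. For $O(\Gamma)$ calls, this integral may be as large as $\epsilon/\max\{144,16\ln\ln\Gamma\}$.

## 8. Comparison with the literature and conclusion

For exact subproblems, the order $\Gamma$ in Theorem 3.1 is not new. It follows from primal-dual methods [3] and, in the purely dual setting, from methods that reduce the gradient norm at the optimal rate [11, 15]. Our contribution concerns $\delta>0$. At $\delta$ of order $\epsilon/\ln\ln\Gamma$, we lower the count $\Gamma^2/\ln\ln\Gamma$ obtained from [5, 17] to $O(\Gamma)$.

Devolder, Glineur, and Nesterov [6] prove that fast gradient methods must accumulate the errors of their inexact first-order oracle. Our result is consistent with theirs, because that oracle corresponds to a single smoothing parameter. Theorem 3.4 shows that the obstruction persists if only $\mu$ is allowed to vary.

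The distinction between errors in function value and stronger notions of inexactness is well established for proximal methods [17, 18, 19]. If the inner routine certifies its answer by an approximate subgradient, or equivalently by a small duality gap for (1.2), then errors enter linearly. This is the setting of the type-2 analysis in [17] and of the hybrid proximal extragradient framework [12], whose estimates we follow in (5.7). A black-box $\delta$-oracle supplies no such certificate. Lemma 4.2 builds a substitute from further calls of the same accuracy, and the block structure keeps their number proportional to $N$.

Other work reduces the accuracy demanded of proximal steps by different means. Sliding methods [10] use the structure of a particular inner routine, and the method of [2] makes occasional calls of higher accuracy. The use of a sequence of regularizations was suggested to us by recursive regularization for gradient minimization [1, 11]. There the weights increase, whereas ours decrease. The inequality for the iterates $d_i$ in Lemma 4.2 is the standard bound for composite mirror descent [7]. The simplices of section 6 derive from the lower bound for linear minimization oracles [9]. To our knowledge, the delayed corrections of section 5 and the use of disjoint ranges of $\mu$ in section 6.2 are new.

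Our results have the following limits. Theorem 3.1 requires $H\ge144$, and we have not optimized the constants. The lower bounds concern deterministic methods and large $\dim V$. When $\dim V$ is small, cutting-plane methods with accuracy certificates [8] tolerate errors of order $\epsilon$, with a number of calls that is polynomial in $\dim V$ and logarithmic in the accuracy. Finally, we do not retain the recovery of the primal solution from a single dual point, which [4] obtains from exact subproblems.

Within these limits, the question of section 1 has a sharp answer. The optimal count $O(\Gamma)$ can be achieved if and only if $\delta=O(\epsilon/\ln\ln\Gamma)$, up to the value of the constant.
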